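# Damping of Layer Oscillations in One-Dimensional Polynuclear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the one-dimensional polynuclear growth model we study the characteristic function of the height above a given point, at wave numbers $q$ up to $\pi$, where it measures the excess of even over odd layers. A Gaussian approximation suggests a damping of the form $\exp(-ct^{2/3})$. We show that the power is $t^{1/2}$ instead. Consider any deterministic substrate which lies below a straight line and touches it at the foot of the characteristic, both up to $O(t^{1/3})$. Then the characteristic function is at most $C\exp(-cq^{3/2}t^{1/2})$, and the power of $t$ is optimal on average over $q$. For the flat substrate and the droplet we determine the asymptotics, including phase and prefactor. For fixed $0<q<\pi$ it is given by the characteristic function of the Tracy–Widom law times an elementary form factor, although both sides are stretched exponentially small.

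## 1 Introduction

A crystal which grows layer by layer shows oscillations with the period of one layer. They fade as the surface roughens. The usual observable is the difference between the coverages of even and odd layers, whose square is the anti-phase Bragg intensity [2]. More generally, if $h(0,t)$ is the height above the origin at time $t$, one considers
$$\varphi_t(q)=\langle e^{iqh(0,t)}\rangle,\qquad 0\le q\le\pi .$$
A Gaussian height distribution of width $w$ gives a damping $\exp(-\mathrm{const}\cdot w^2)$, see [3]. In one-dimensional KPZ growth this would be $\exp(-ct^{2/3})$.

For the polynuclear growth (PNG) model, Prähofer and Spohn [1], building on [4, 5], identified the scaling forms
$$h(0,t)\simeq 2t+t^{1/3}\chi\quad\text{(droplet)},\qquad h(0,t)\simeq 2t+t^{1/3}\xi\quad\text{(flat)}.\tag{1}$$
Here $\chi$ has the GUE Tracy–Widom distribution and $2^{2/3}\xi$ the GOE one. The limits (1) concern $q$ of order $t^{-1/3}$, where single layers are invisible. Later refinements [6, 7] are expansions in inverse powers of $t$, which cannot resolve a stretched exponentially small quantity. In this note we ask how fast the layer structure disappears from the height distribution, and whether (1) retains any meaning at wave numbers of order one.

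We take step speed one and nucleation density two, so that our $t$ is the $t/\sqrt2$ of [1]. A substrate is an upper semicontinuous function $h_0:\mathbb R\to\mathbb Z\cup\{-\infty\}$ with locally finitely many jumps. The height is
$$h(0,t)=\max_{|y|\le t}\{h_0(y)+l(y)\},\tag{2}$$
where $l(y)$ is the maximal number of nucleation events on a time-like path from $(y,0)$ to $(0,t)$. The flat substrate is $h_0=0$. The droplet has $h_0(0)=0$ and $h_0=-\infty$ elsewhere.

Fix a slope $u$ and a number $b>0$, and set $T=t\sqrt{4+u^2}$, $y_0=ut/\sqrt{4+u^2}$. We call $h_0$ *admissible* at time $t$ if
$$h_0(y)\le uy+bt^{1/3}\ \text{ for }|y|\le t,\qquad h_0(y_0)\ge uy_0-bt^{1/3}.\tag{3}$$
This covers the flat substrate, the droplet, and the equidistantly stepped substrates simulated in [1].

**Theorem 1.** *There are $c,C>0$, depending only on $u$ and $b$, such that for $t\ge1$ and every admissible substrate*
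$$|\varphi_t(q)|\le C\exp(-cq^{3/2}t^{1/2}),\qquad 0\le q\le\pi,\tag{4}$$
$$\int_0^\pi\log\frac1{|\varphi_t(q)|}\,dq\le Ct^{1/2}.\tag{5}$$

Thus the height is equidistributed modulo $n$ up to an error $C\exp(-cn^{-3/2}t^{1/2})$. By (5), the Gaussian prediction fails on every admissible substrate. Furthermore, suppose that $(h(0,t)-T)/t^{1/3}$ converges in distribution along admissible substrates. Then (4), Fourier inversion and dominated convergence show that the limit has a density $\varrho$, which is entire of order at most three, and that
$$t^{1/3}\,\mathrm{Prob}\{h(0,t)=k\}-\varrho\big((k-T)/t^{1/3}\big)\to0\quad\text{uniformly in }k .$$

For the two geometries in (1) we obtain exact asymptotics. Let $\beta=1$ for the flat substrate and $\beta=2$ for the droplet. With principal branches, and $\zeta$ the Riemann zeta function, define
$$G_1(\Omega)=2^{-7/24}\sqrt\pi\,e^{\frac12\zeta'(-1)+\frac14}\,\Omega^{23/48}e^{\frac23(\Omega-\sqrt\Omega)},\qquad G_2(\Omega)=2^{-1/24}\sqrt\pi\,e^{\zeta'(-1)}\,\Omega^{11/24}e^{\frac23\Omega},$$
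$$\Psi_t(q)=\frac{2\sin(q/2)}{q}\,e^{\beta q^2/12}\,e^{iq(2t+(\beta-1)/2)}\,G_\beta(\Omega),\qquad \Omega=(2\beta q^3t)^{1/2}e^{-3\pi i/4}.$$

**Theorem 2.** *Consider the flat substrate or the droplet, and let $q_0<\pi$. As $q^3t\to\infty$, uniformly in $0<q\le q_0$,*
$$\varphi_t(q)=\Psi_t(q)(1+o(1)).\tag{6}$$
*At $q=\pi$, as $t\to\infty$,*
$$\varphi_t(\pi)=2\,\mathrm{Re}\,\Psi_t(\pi)+o(|\Psi_t(\pi)|).\tag{7}$$

To leading order the amplitude decays as $\exp(-\frac23q^{3/2}\sqrt{\beta t})$. In this sense the oscillations last twice as long on a flat substrate as on a droplet.

In (6) put $q=\kappa t^{-1/3}$, let $t\to\infty$ using (1), and then let $\kappa\to\infty$. This yields
$$\langle e^{i\kappa\xi}\rangle\sim G_1(\sqrt2\,\kappa^{3/2}e^{-3\pi i/4}),\qquad \langle e^{i\kappa\chi}\rangle\sim G_2(2\kappa^{3/2}e^{-3\pi i/4}).$$
Hence for fixed $0<q<\pi$ the ratio of $\varphi_t(q)$ to the value predicted by (1) converges to the form factor $2q^{-1}\sin(q/2)\exp(\beta q^2/12+iq(\beta-1)/2)$.

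Both theorems are proved by continuing the distribution function to complex heights. Section 2 treats general substrates, starting from the formula of Matetski, Quastel and Remenik [8]. Sections 3 to 6 contain the proof of Theorem 2. Throughout, $c$ and $C$ denote positive constants which may change from line to line.

## 2 General substrates

The variable $l(y)$ is the length $L(\lambda)$ of the longest increasing subsequence of a random permutation whose size is Poisson with mean $\lambda=t^2-y^2$ [1]. By [4, Lemma 7.1],
$$\mathrm{Prob}\{L(\lambda)\le2\sqrt\lambda-d\}\le Ce^{-cd^3/\sqrt\lambda},\qquad d\ge0 .$$
Since $T=uy_0+2\sqrt{t^2-y_0^2}$, equations (2) and (3) give
$$\mathrm{Prob}\{h(0,t)\le T-bt^{1/3}-d\}\le Ce^{-cd^3/t},\qquad d\ge0.\tag{8}$$

Let $N(s)$ be the random walk which jumps up and down with rate one each. Let $P^{\rm hit}(n,n')$ be the probability that, started from $n$ at time $-t$, it ends in $n'$ at time $t$ and satisfies $N(s)\le h_0(s)$ for some $s$. Define $j_s$ by
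$$\sum_\nu j_s(\nu)z^\nu=\exp\big(t(z-z^{-1})-s(z+z^{-1}-2)\big).$$
For integers $k\ge\max_{|y|\le t}h_0(y)$, the one-point case of the formula in [8] reads
$$\mathrm{Prob}\{h(0,t)\le k\}=\det(1-K)_{\ell^2(\{k+1,k+2,\dots\})},\qquad K(m,m')=\sum_{n,n'}j_t(m-n)P^{\rm hit}(n,n')j_t(m'-n').\tag{9}$$

**Lemma 3.** *Let $r>0$ be small and $M=tr^3$ be large, in terms of $u$ and $b$, and put $\tau=tr^2$. There is a function $F$, analytic for $\mathrm{Re}\,a\ge T-4\tau$, $|\mathrm{Im}\,a|\le2\tau$, which equals $\mathrm{Prob}\{h(0,t)\le a\}$ at the integers and satisfies*
$$|F(a)-1|\le\exp\big(CM^2-r(\mathrm{Re}\,a-T)\big).\tag{10}$$

*Proof.* Note that $r\tau=M$ and $\tau^3/t=M^2$. For large $M$ we have $bt^{1/3}\le\tau/4$. For small $r$, (9) applies to all $k\ge T-4\tau$.

*Splitting the kernel.* Put $t_s=\sqrt{t^2-s^2}$, $p(s)=\operatorname{artanh}(s/t)$ and $p_0=p(y_0)$. Then $u=2\sinh p_0$ and $T=2t\cosh p_0$. For $|s|<t$,
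$$j_s(\nu)=e^{2s-\nu p(s)}J_\nu(2t_s),$$
while $j_t(\nu)=0$ for $\nu>0$.

As in [9], we condition on $N(y_0)=n$ and apply inclusion–exclusion to the events of a hit on the left and on the right of $y_0$. The two halves are independent walks started from $n$. On the right, $j_s(m-N(s))$ is a martingale, which we stop at the first hitting time $\sigma\ge y_0$. We multiply the right factors by $e^{-2y_0+p_0(m'-n)}$ and the left factors by $e^{2y_0-p_0(m-n)}$. This conjugates $K$ and leaves its principal minors unchanged. The result is
$$K(m,m')=\sum_n\big[B^-(m,n)A(m',n)+A(m,n)B^+(m',n)-B^-(m,n)B^+(m',n)\big],$$
where $A(m,n)=J_{m-n}(2t_{y_0})$ and
$$B^+(m,n)=\tilde E_n\Big[e^{2t_\sigma\sinh\theta-\theta\nu}J_\nu(2t_\sigma);\ \sigma<t\Big],\qquad\nu=m-N(\sigma),\quad\theta=p(\sigma)-p_0\ge0 .$$
Under $\tilde E_n$ the walk jumps up and down with rates $e^{\pm p_0}$. In this change of measure we used $(\sigma-y_0)\cosh p_0=t_\sigma\sinh\theta$. The factor $B^-$ is the mirror image of $B^+$ and obeys the same estimates.

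*Continuing the kernel.* We replace $J_\nu(x)$ everywhere by
$$J^r_\nu(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{x\sinh(r+i\alpha)-\nu(r+i\alpha)}\,d\alpha ,$$
which is entire in $\nu$ and agrees with $J_\nu(x)$ at the integers. Since $1-\cos\alpha\ge2\alpha^2/\pi^2$,
$$|J_\nu^r(x)|\le e^{x\sinh r-r\,\mathrm{Re}\,\nu}\min\Big\{C(xr)^{-1/2}e^{C(\mathrm{Im}\,\nu)^2/(xr)},\ e^{\pi|\mathrm{Im}\,\nu|}\Big\}.\tag{11}$$
Let $m$ be complex with $d=\mathrm{Re}\,m-T\ge-5\tau$ and $|\mathrm{Im}\,m|\le5\tau$. Write $\bar n=n-uy_0$. Then (11) gives
$$|A(m,n)|\le(tr)^{-1/2}e^{CM-rd+r\bar n}.$$

For $B^+$ put $X(s)=N(s)-us$, which has mean zero increments under $\tilde E_n$. By (3), $X(\sigma)\le\tau$. Moreover $T-u\sigma=2t_\sigma\cosh\theta$, so that $\mathrm{Re}\,\nu=2t_\sigma\cosh\theta+d-X(\sigma)$. Apart from the minimum in (11), the logarithm of the integrand of $B^+$ is therefore at most
$$-2t_\sigma\cosh\theta\,(\theta-\tanh\theta)+2M+6\tau\theta-rd+rX(\sigma).$$
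Since $t_\sigma\cosh\theta\ge te^{-|p_0|}$, the first term is at most $-ct\theta\min(\theta,1)^2$.

We use the first entry of the minimum for $\theta\le1$ and the second for $\theta>1$. As $\sigma-y_0\le t\theta$, for any fixed $C_1$ the integrand is bounded in both cases by
$$(tr)^{-1/2}\exp\big(CM-rd+rX(\sigma)-C_1r^2(\sigma-y_0)\big).$$
Choose $C_1$ such that $\exp(\rho X(s)-C_1r^2s)$ is a supermartingale for $|\rho|\le2r$. We apply optional stopping with $\rho=r$. We also apply it with $\rho=-2r$, after using $e^{rX(\sigma)}\le e^{3M-2rX(\sigma)}$. This gives
$$|B^\pm(m,n)|\le(tr)^{-1/2}e^{CM-rd}\min\{e^{r\bar n},e^{-2r\bar n}\}.$$
Summing over $n$, we find that $K(m,m')$ is analytic in both arguments and
$$|K(m,m')|\le\tau^{-1}\exp\big(CM-r(\mathrm{Re}\,m-T)-r(\mathrm{Re}\,m'-T)\big).\tag{12}$$

*The determinant.* Let $F(a)=\det\big(1-K(a+i,a+i')\big)_{i,i'\ge1}$. For the rows $j\tau<i\le(j+1)\tau$, expand the kernel in a Taylor series in $i$ about the midpoint of this interval. By (12) and Cauchy's estimate on a disc of radius $\tau$, the $l$-th term is a rank one operator $K_{jl}$ with
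$$\|K_{jl}\|\le2^{-l}\exp\big(CM-jM-2r(\mathrm{Re}\,a-T)\big),\qquad j,l\ge0 .$$
For a sum of rank one operators, Hadamard's inequality gives $|F(a)-1|\le\prod_{j,l}(1+\|K_{jl}\|)-1$. The logarithm of the product is at most $CM^2$. It is also at most $\exp(CM-2r(\mathrm{Re}\,a-T))$. The first bound proves (10) for $\mathrm{Re}\,a-T\le C\tau$, and the second proves it otherwise. ∎

*Proof of (4).* Let $\Lambda$ be a large constant and choose $r=(q/\Lambda^2t)^{1/4}$. Then
$$q\tau=\Lambda^2M^2,\qquad M^2=\Lambda^{-3}q^{3/2}t^{1/2}.$$
We may assume that $M$ is large, since otherwise (4) is trivial.

Put $f(a)=F(a)-F(a-1)$. By (10) and Cauchy's estimate, $|f(a)|\le\tau^{-1}\exp(CM^2-r(\mathrm{Re}\,a-T))$ for $\mathrm{Re}\,a\ge T-3\tau$, $|\mathrm{Im}\,a|\le\tau$.

Let $\Phi$ be the standard Gaussian distribution function, which satisfies $|\Phi(z)|\le e^{(\mathrm{Im}\,z)^2/2}\Phi(\mathrm{Re}\,z)$. We introduce the cutoff $\omega(a)=\Phi(\Lambda M(a-T+\tau)/\tau)$ and a half-integer $a_0\in[T-3\tau,T-2\tau]$. By (8),
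$$\varphi_t(q)=\sum_{k>a_0}e^{iqk}\omega(k)f(k)+O(e^{-cM^2})=\oint\frac{e^{iqa}\omega(a)f(a)}{e^{2\pi ia}-1}\,da+O(e^{-cM^2}),$$
where the contour bounds the half strip $\mathrm{Re}\,a\ge a_0$, $|\mathrm{Im}\,a|\le\tau$.

On this contour $|e^{iqa}/(e^{2\pi ia}-1)|\le2e^{-q|\mathrm{Im}\,a|}$. On the horizontal parts $|\omega|\le e^{q\tau/2}$. On the vertical part $|\omega|\le e^{-q\tau/2+q|\mathrm{Im}\,a|/2}$. Hence the integral is $O(\exp(CM^2-\Lambda^2M^2/2))$, with $C$ independent of $\Lambda$. Taking $\Lambda$ large proves (4). ∎

*Proof of (5).* By (8), $g(q)=\langle e^{iq(h(0,t)-T)}\rangle$ is analytic in the strip $0<\mathrm{Im}\,q<2$, continuous on its closure, and bounded there by $e^{C\sqrt t}$.

Lemma 3, with $M$ a large constant, gives $\mathrm{Prob}\{h(0,t)\le T+Ct^{1/3}\}\ge\frac12$. For bounded $t$ this is immediate from (2). Hence $g(i)\ge\frac12e^{-Ct^{1/3}}$.

The function $\log|g|-C\sqrt t$ is subharmonic and nonpositive, so its value at $i$ is at most its average against harmonic measure. This measure has a density bounded below on $[0,\pi]$, and (5) follows. ∎

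## 3 Flat substrate and droplet

From now on $T=2t$. Let $V$ be the operator on $L^2(0,1)$ with kernel $\frac x2J_a(x\sqrt{vv'})$, and put
$$D_1(a,x)=\det(1-V),\qquad D_2(a,x)=\det(1-V)\det(1+V).$$
These are the hard edge gap probabilities of the orthogonal and unitary Laguerre ensembles [11, (3.20), (3.23)]. The heights are related to them by [1, 10, 12], see also [7]:
$$\mathrm{Prob}\{h(0,t)\le k\}=P(k):=\begin{cases}D_1(2k+1,2T)&\text{(flat)},\\ D_2(k,T)&\text{(droplet)}.\end{cases}\tag{13}$$
The right side is analytic for $\mathrm{Re}\,k>0$. We use the variables
$$y=\log(x/a),\qquad S=2^{1/3}a^{2/3}y .$$
Three further known facts are needed.

(a) For fixed real $S$ and $a\to\infty$, $D_\beta(a,x)\to F_\beta(-S)$, where $F_1$ and $F_2$ are the GOE and GUE Tracy–Widom distribution functions [10].

(b) As $S\to+\infty$ [13, 14],
$$F_\beta(-S)\sim\gamma_\beta S^{-\beta/16}\exp\Big(-\frac{\beta S^3}{24}-(2-\beta)\frac{S^{3/2}}{3\sqrt2}\Big),\qquad\gamma_1=2^{-11/48}e^{\zeta'(-1)/2},\quad\gamma_2=2^{1/24}e^{\zeta'(-1)}.$$

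(c) For fixed $a$ there is a function $R$, with $R\sim(x/2)^a/\Gamma(a+1)$ as $x\to0$, such that
$$\partial_y^2\log D_2=-x^2R^2,\qquad\partial_y\log(D_1^2/D_2)=-xR,$$
$$(R^2-1)R_{yy}=RR_y^2-a^2R+x^2R(1-R^2)^2 .$$
This is [15] together with [11, (3.1)–(3.4)], written in the variable $y$.

For a positive integer $a$ and $x>0$ one has $0<R<1$. Indeed, $e^{x^2/4}D_2$ is the Toeplitz determinant $\mathcal T_a=\det[I_{i-j}(x)]_{a\times a}>0$. The Toda equation $\partial_y^2\log\mathcal T_a=x^2\mathcal T_{a+1}\mathcal T_{a-1}/\mathcal T_a^2$ and the Desnanot–Jacobi identity give
$$1-R^2=\mathcal T_{a+1}\mathcal T_{a-1}/\mathcal T_a^2,\qquad R^2=\det[I_{i-j+1}(x)]^2/\mathcal T_a^2 .$$
The last determinant is positive by the Karlin–McGregor formula.

Thus $R=\sin\vartheta$ with $0<\vartheta<\pi/2$, and (c) becomes
$$\vartheta_{yy}=a^2f(\vartheta,y),\qquad f=\tan\vartheta\,(\cos^{-2}\vartheta-e^{2y}\cos^2\vartheta),\tag{14}$$
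$$\partial_y\log D_2=-\tfrac12\big(\vartheta_y^2-a^2\tan^2\vartheta+x^2\sin^2\vartheta\big).\tag{15}$$
For (15), note that both sides have the same derivative and vanish as $x\to0$.

## 4 The left tail

Put $g(y)=\frac14e^{2y}-e^y+\frac12y+\frac34=\frac16y^3+\frac18y^4+O(y^5)$ and
$$E_\beta(a,x)=\gamma_\beta S^{-\beta/16}\exp\Big(-\frac\beta2a^2g(y)-(2-\beta)\frac{S^{3/2}}{3\sqrt2}\Big).$$
For real $y$, asymptotics of this form go back to [4, 14]. We need them in a sector. The continuation below is the usual one for truncated Painlevé solutions, carried out uniformly in $a$.

**Lemma 4.** *Fix $\theta_0<\pi/3$ and $K_0>0$. Then $D_\beta/E_\beta\to1$ as $|S|\to\infty$, uniformly over positive integers $a$ and complex $y$ with $|\arg y|\le\theta_0$, $|y|\le K_0a^{-1/2}$.*

*Proof.* The function $f$ vanishes at $\vartheta_0=\sqrt y\,(1+O(y))$, defined by $\cos^2\vartheta_0=e^{-y}$. There $f_\vartheta=4e^y(e^y-1)$. We set
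$$\vartheta=\vartheta_0(1+v),\qquad Z=2a\int_0^y\sqrt{e^{y'}(e^{y'}-1)}\,dy'=\tfrac43ay^{3/2}(1+O(y)).$$
With primes denoting derivatives in $Z$, equation (14) takes the form
$$v''-v=\mathcal N,\qquad\mathcal N=O(Z^{-1})\,v'+O(Z^{-2})(1+v)+n(Z,v).\tag{16}$$
All coefficients are analytic. For small $y$ and $v$ one has $|n|\le C|v|^2$ and $|\partial_vn|\le C|v|$.

*Real $y$.* We claim that $v,v'\to0$ as $Z\to\infty$, uniformly for $0<y\le a^{-1/3}$. Take a sequence $(a_n,y_n)$ with $Z_n\to\infty$, and put
$$U_n(s)=y_n^{-1/2}\,\vartheta\big(y_n+s/(2a_n\sqrt{y_n})\big).$$
On bounded $s$-intervals $y=y_n(1+o(1))$ and $U_n''=f/(4y_n^{3/2})$.

Since $f\ge\tan\vartheta\,(\tan^2\vartheta-e^{2y}+1)$, we have $U_n''\ge U_n^3/8$ wherever $U_n\ge\sqrt6$. The function $8/(1-(s-s_0)^2)$ satisfies the opposite inequality and blows up at $s_0\pm1$. The maximum principle therefore gives $U_n(s_0)\le8$.

Along subsequences, $U_n$ now converges locally in $C^2$ to a bounded nonnegative solution of $U''=\frac12U(U^2-1)$ on $\mathbb R$. All nonconstant bounded solutions change sign, so $U\equiv0$ or $U\equiv1$. In the first case $U_n''\le-U_n/4$ on $[-4,4]$ for large $n$, which contradicts $U_n>0$ by Sturm's theorem. Hence $U\equiv1$, proving the claim.

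*Complex $y$.* The sector of the lemma is mapped into $|\arg Z|\le\theta_1<\pi/2$. Given a large $Z_0$ in its image, let $Z_\pm=(1\pm\frac12)\mathrm{Re}\,Z_0$. Let $\mathcal R$ be the rhombus with vertices $Z_\pm,Z_0,\bar Z_0$. On the real diagonal, (16) gives
$$2v(Z)=(v-v')(Z_-)\,e^{Z_--Z}+(v+v')(Z_+)\,e^{Z-Z_+}-\int_{Z_-}^Ze^{Z'-Z}\mathcal N\,dZ'-\int_Z^{Z_+}e^{Z-Z'}\mathcal N\,dZ'.$$
We read this as a fixed point equation on $\mathcal R$, with the given boundary values and with straight paths of integration. The directions of these paths stay away from the vertical, so the integral operators are uniformly bounded.

By the real case, the boundary values are small. For large $Z_0$ the map is thus a contraction on a small fixed ball for the norm $\sup(|v|+|v'|)$. This holds both for analytic functions on $\mathcal R$ and for functions on the diagonal. The true solution lies in the latter ball, so it extends analytically to $\mathcal R$.

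The integral operators are also bounded with respect to the weight
$$|Z_0|^{-2}+e^{-\mathrm{Re}(Z-Z_-)/2}+e^{-\mathrm{Re}(Z_+-Z)/2}.$$
Hence $|v|+|v'|$ is at most a constant times this weight. We conclude that $v,v'=O(Z^{-2})$ throughout the sector.

*Integration.* It follows that $\vartheta_y^2=(1+O(1/Z))/(4(e^y-1))$. The other two terms in the bracket of (15) are together stationary at $\vartheta_0$. They equal $a^2(e^y-1)^2+O(a^2|y|^2|Z|^{-4})$. Also $xR=a\sqrt y\,(1+O(y)+O(Z^{-2}))$. Since $g'=\frac12(e^y-1)^2$, we obtain
$$\partial_y\log(D_\beta/E_\beta)=O\big(|yZ|^{-1}+1+a|y|^{3/2}\big).$$
Integrate from the real point at which $S$ equals a large fixed $S_*$. The result is $O(S_*^{-3/2})+O(a^{-1/4})$. By (a) and (b), the ratio $D_\beta/E_\beta$ at the starting point tends to one as $a\to\infty$ and then $S_*\to\infty$. ∎

## 5 Complex heights

The sector of Lemma 4 does not reach the right tail. Across the gap we use an upper bound, whose constant matters. Put
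$$\alpha_+=\frac{3\pi}{10},\qquad\alpha_-=-\frac\pi5,\qquad\mu_\pm=\max\{0,\mathrm{Re}(Se^{i\alpha_\pm})\}.$$

**Lemma 5.** *There are $\varepsilon>0$ and $C$ such that, for $|a|\ge C$, $|\arg a|\le\varepsilon$ and all complex $y$ with $\mu_\pm\le|a|^{1/2}$,*
$$\max\{|\det(1-V)|,|\det(1+V)|\}\le(2+|S|)^C\exp\big(0.051\,\mu_+^3+\mu_-^3\big).$$

*Proof.* Under $v=e^{-p}$, the operator $V$ becomes the Hankel operator on $L^2(0,\infty)$ with kernel
$$\frac1{2\pi i}\int W(z)e^{-(p+p')z}\,dz,\qquad W(z)=\Big(\frac x2\Big)^{2z}\frac{\Gamma(A-z)}{\Gamma(A+z)},\quad A=\frac{a+1}2 .$$
The contour runs upwards in the right half plane, to the left of the poles $A,A+1,\dots$, whose residues reproduce the Bessel series.

Write $z=(a/2)^{2/3}w$. We let $w$ run over the two rays $w=\rho e^{i\alpha_\pm}$, $\rho\ge(1+|S|)^{-1}$, joined by a circular arc. The Fredholm expansion and Cauchy's determinant give
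$$\det(1\pm V)=\sum_{n\ge0}\frac{(\pm1)^n}{n!}\int\prod_{i<j}\Big(\frac{w_i-w_j}{w_i+w_j}\Big)^2\prod_{i=1}^n\frac{W(z_i)\,dw_i}{4\pi i\,w_i}.\tag{17}$$
The contour lies in a sector of opening $\pi/2$, so every pair factor has modulus at most one. We keep only the factors within each ray. Then (17) is bounded by a product of three sums, one for each ray and one for the arc.

*The weight.* We use the product formula for $\Gamma$ and $\Gamma'(A)/\Gamma(A)=\log(a/2)+O(a^{-2})$. They give
$$\log W=\big(S+O(a^{-4/3})\big)w+\sum_{j\ge0}\ell\Big(\frac z{A+j}\Big),\qquad\ell(s)=\log\frac{1+s}{1-s}-2s .$$
In particular $W$ is bounded on the arc, which thus contributes a bounded factor.

Consider one ray and drop the index $\pm$. For $\rho\le\varepsilon|a|^{1/3}$ the sum over $j$ equals $\frac13w^3(1+O(\varepsilon^2)+O(1/a))$. Its real part is at most $-\gamma\rho^3/3$, where $\gamma$ is as close to $|\cos3\alpha|$ as we wish.

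For larger $\rho$ we use
$$\mathrm{Re}\,\ell(se^{i\alpha'})=\int_0^s\frac{2r^2(\cos3\alpha'-r^2\cos\alpha')}{|1-r^2e^{2i\alpha'}|^2}\,dr\le-c\min(s^3,s),$$
which holds for $\alpha'$ near $\alpha$. The terms $j\le|A|$ then show that the real part of the sum is at most $-c|a|^{2/3}\rho$.

Put $m=\mu+2$. The inequality $1+s\le e^s$ gives
$$m\rho-\gamma\rho^3/3\le\psi(\rho):=\tfrac23\sqrt e\,m\rho\,e^{-\gamma\rho^2/2m}.$$
In both ranges of $\rho$, therefore, $|W|\le e^{\psi(\rho)-\rho}$.

*The interaction.* Let $\Sigma(p)=\sum_i\sin p\rho_i$. We have
$$\Big(\frac{\rho-\rho'}{\rho+\rho'}\Big)^2\le\frac{1+(\rho-\rho')^2}{1+(\rho+\rho')^2}=\exp\Big(-4\int_0^\infty e^{-p}\sin p\rho\,\sin p\rho'\,\frac{dp}p\Big).$$
Hence the product of the pair factors is at most
$$\prod_i(1+2\rho_i)\,\exp\Big(-2\int_0^\infty e^{-p}\,\Sigma(p)^2\,\frac{dp}p\Big).$$
Next, $\psi(\rho)=\int_0^\infty\hat\psi(p)\sin p\rho\,dp$ with
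$$\hat\psi(p)=\tfrac13\sqrt{e/\pi}\;m\,(2m/\gamma)^{3/2}\,p\,e^{-mp^2/2\gamma}.$$
Completing the square gives, for every configuration,
$$\sum_i\psi(\rho_i)-2\int_0^\infty e^{-p}\Sigma^2\,\frac{dp}p\le\frac18\int_0^\infty pe^p\hat\psi^2\,dp=\frac{e\,m^3}{18\pi\gamma}\big(1+O(m^{-1/2})\big).$$
What remains of the sum over $n$ is
$$\exp\int_{1/(1+|S|)}^\infty(1+2\rho)e^{-\rho}\frac{d\rho}{4\pi\rho}\le(2+|S|)^C .$$
Finally, $e/(18\pi|\cos3\alpha|)$ equals $0.0505\ldots$ for $\alpha_+$ and $0.155\ldots$ for $\alpha_-$. The slack absorbs the lower order terms. ∎

Lemma 5 also lets us trade a complex time for a complex height. For $P$ as in (13), put $d=T-k-(2-\beta)/2$.

**Lemma 6.** *Fix $\theta_0<\pi/3$ and $K_0>0$. As $|d|^3/T\to\infty$, uniformly for $|\arg d|\le\theta_0$ and $|d|\le K_0\sqrt T$,*
$$P(k)\sim c_\beta\Big(\frac{d^3}T\Big)^{-\beta/48}\exp\Big(-\frac{d^3}{3\beta T}-\frac{d^4}{12\beta T^2}-\frac{2(2-\beta)}3\Big(\frac{d^3}T\Big)^{1/2}\Big),\tag{18}$$
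*where $c_1=2^{-7/24}e^{\zeta'(-1)/2}$ and $c_2=e^{\zeta'(-1)}$.*

*Proof.* We have $P(k)=D_\beta(a_*,x_0)$ with $x_0=2T/\beta$ and $a_*=x_0-2d/\beta$. Freeze $y=\log(x_0/a_*)$ and consider the analytic function
$$Q(a)=D_\beta(a,ae^y)/E_\beta(a,ae^y)-1,\qquad|a-x_0|\le\varepsilon x_0/2 .$$
By Lemma 4, $Q=o(1)$ uniformly at the integers of this disc. Since $|S|^3=O(\sqrt{x_0})$, Lemma 5 gives $|Q|\le e^{C\sqrt{x_0}}$ on the whole disc. On the disc of half the radius, $Q$ therefore differs by $o(1)$ from its Taylor polynomial of a suitable degree $n=O(\sqrt{x_0})$.

By a theorem of Coppersmith and Rivlin [16], a polynomial of degree $O(\sqrt N)$ which is bounded by one at $N$ consecutive integers is bounded by a constant on the interval they span. So the Taylor polynomial is $o(1)$ on a real interval about $x_0$ of length $cx_0$. Bernstein's bound for a polynomial off an interval loses at $a_*$ only the factor $\exp(Cn|a_*-x_0|/x_0)=O(1)$. Hence $Q(a_*)=o(1)$.

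It remains to expand $E_\beta$. With $\delta=x_0-a_*$,
$$a_*^2g(y)=\frac{\delta^3}{6x_0}+\frac{\delta^4}{24x_0^2}+O\Big(\frac{|\delta|^5}{x_0^3}\Big),\qquad S^3=\frac{8d^3}{\beta^2T}\big(1+O(d/T)\big).\tag{19}$$
This gives (18). ∎

## 6 The saddle point

We now prove Theorem 2. Put $\tau=(\beta qT/2)^{1/2}$ and $d_0=\tau(1-i)$. Then
$$\Omega=-iqd_0=d_0^3/(\beta T),\qquad\mathrm{Re}\,\Omega=-q\tau,$$
and both $\tau$ and $q\tau$ tend to infinity. The claimed main term has modulus $\exp(-\frac23q\tau+O(\sqrt{q\tau}))$.

Choose an integer $k_0$ such that $k_0+\frac12$ corresponds to $d=d_1\in[3\tau,4\tau]$. The upper half of our contour in the $k$-plane consists of three pieces:

1. the vertical segment from $d=d_1$ to $d=d_1-i\tau$;
2. the horizontal segment $d=(\varsigma-i)\tau$, $-\cot\varepsilon\le\varsigma\le d_1/\tau$;
3. the remainder of the ray $\arg(-d)=\varepsilon$.

The lower half is its mirror image. We take $\varepsilon$ small and as in Lemma 5. In the sector $|\arg(-d)|\le\varepsilon$ one has $|\arg(-S)|\le2\varepsilon$, so $\mu_\pm=0$ and
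$$|P|\le(2+|d|T^{-1/3})^C .$$
Summation by parts and the residue theorem give
$$\varphi_t(q)=(1-e^{iq})\oint\frac{e^{iqk}P(k)}{e^{2\pi ik}-1}\,dk+O(P(k_0)).\tag{20}$$
To justify (20), replace $q$ by $q+i\eta$ and let $\eta\downarrow0$, using the exponential decay along the two rays.

On the contour $|e^{iqk}/(e^{2\pi ik}-1)|\le2e^{-q|\mathrm{Im}\,k|}$. Also $|1-e^{iq}|\le q$, so the lengths of the pieces cost only powers of $q\tau$.

*Negligible parts.* By (18), the vertical segments and $P(k_0)$ contribute $O(e^{-2q\tau})$. The rays contribute at most $(q\tau)^Ce^{-q\tau}$.

On the upper horizontal segment with $\varsigma\le0.6$ we use Lemma 5. There
$$\varsigma\cos\alpha_-+\sin\alpha_-<-0.1,\qquad\varsigma\cos\alpha_++\sin\alpha_+<1.162 .$$
By (19), $\mu_-=0$ and $\mu_+^3\le(1.162^3+o(1))\,4q\tau/\beta$. Since $P$ is a product of $\beta$ determinants,
$$|P|\le(q\tau)^Ce^{0.321q\tau}.$$
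By symmetry the same holds on the lower segment. As $0.321<\frac13$, these parts are negligible too.

*The main part.* For $\varsigma\ge0.6$ we have $|\arg d|\le\arctan(5/3)<\pi/3$, so (18) applies. On the upper segment $1/(e^{2\pi ik}-1)=-1+o(1)$. Up to a factor $1+o(1)$ in the integrand, its contribution to (20) is
$$(1-e^{iq})\,e^{iq(T-(2-\beta)/2)}\int e^{-iqd}P\;\tau\,d\varsigma .$$
Substitute $d=d_0(1+\omega/\sqrt\Omega)$. The real part of $-iqd-d^3/(3\beta T)$ is
$$-\tfrac23q\tau-\tfrac16q\tau(\varsigma-1)^2(\varsigma+2).$$
The quartic term in (18) is bounded. The last term varies by $O(|\omega|)$. Hence, after normalization at $d_0$, the integrand is dominated by $Ce^{-c|\omega|^2+C|\omega|}$.

For bounded $\omega$ the whole exponent is
$$\tfrac23\Omega+\frac{\beta q^2}{12}-\tfrac23(2-\beta)\sqrt\Omega-\omega^2-(2-\beta)\omega+o(1).$$
The integral is therefore asymptotic to
$$c_\beta(\beta\Omega)^{-\beta/48}\,\frac{d_0\sqrt\pi}{\sqrt\Omega}\,\exp\Big(\tfrac23\Omega+\frac{\beta q^2}{12}+(2-\beta)\big(\tfrac14-\tfrac23\sqrt\Omega\big)\Big).$$
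Now $(1-e^{iq})d_0=2q^{-1}\sin(q/2)\,e^{iq/2}\,\Omega$. The upper segment thus contributes $\Psi_t(q)(1+o(1))$, and the integral of the modulus is of the same order.

On the lower segment the modulus of the integrand is smaller by the factor $e^{-2(\pi-q)\tau}(1+o(1))$. For $q\le q_0$ this proves (6). For $q=\pi$ the lower contribution is the complex conjugate of the upper one, which proves (7). ∎

## 7 Numerics

As a check on the constants, we compared (7) with Poisson sums over the exact counts for small permutations and matchings. For the droplet at $t=3/2$ these give $\varphi_t(\pi)\approx-0.052$, against $2\,\mathrm{Re}\,\Psi_t(\pi)\approx-0.048$. For the flat substrate at $t=1$ the two values are $-0.15$ and $-0.16$. The proofs do not use these numbers.

## 8 Conclusions

On all admissible substrates the layer oscillations of the PNG model are damped on the exponential scale $t^{1/2}$, in the sense of (4) and (5). For the flat substrate and the droplet the mechanism is explicit. The damping is set by the cubic left tail of the height distribution, evaluated at a complex distance of order $t^{1/2}$ from the mean. The scaling form (1) still describes this region, up to a bounded form factor.

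For other substrates we have not determined the rate constant, and the lower bound holds only on average over $q$. Some averaging is unavoidable, since by (7) the flat and droplet amplitudes $\varphi_t(\pi)$ change sign infinitely often. Stationary initial data, the third class identified in [1], do not satisfy (3) with a fixed $b$ and are not covered.
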